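# NONPARAMETRIC BUCKLEY-JAMES REGRESSION WITH FIXED CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine all solutions of the nonparametric Buckley-James equations in the model $y=\max[0,m(x)-e]$, where $e$ is independent of $x$ and has an unknown distribution. With one free parameter for each group of observations, the equations are triangular in the order of the fitted values. If ties may be split and no group is wholly censored, they have exactly one solution, which is found in one pass without a starting value. Suppose $m$ is bounded and the censoring probability is bounded away from one. For continuous errors, the only bounded population solution is the integral of Lewbel and Linton, which equals $m$ plus a constant. For Hölder $m$ and a regular design, the estimator based on cell means is uniformly consistent for this function, given only a moment condition on the errors. Under further smoothness and moment conditions, a local polynomial version attains the optimal uniform rate. With undersmoothing and a smooth positive error density, it is asymptotically normal up to a common location term, and for normal errors it improves on the variance of the integral estimator. The usual iteration can nevertheless be unstable at the solution.

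JEL Codes: C14 C24 C13

Keywords: Buckley-James, Censored Regression, Kaplan-Meier, Maximum Principle, Nonparametric, Tobit

## 1 Introduction

Let $Y_i=\max[0,m(X_i)-e_i]$, where the error $e_i$ is independent of the regressors $X_i$, and neither $m$ nor the error distribution is specified. Expenditure on a good that some households do not buy is a standard example.

The method of Buckley and James (1979) takes a trial regression function, forms the Kaplan-Meier estimator of its residuals, replaces each censored outcome by the implied conditional mean, and refits. An estimate is a trial function that reproduces itself. Lewbel and Linton (2000) point out that the local version of Fan and Gijbels (1994) is inconsistent when the censoring point is fixed, and they leave open whether any nonparametric version is consistent. They estimate $m$ by an integral formula instead, and suggest using that estimate to start Buckley-James iterations.

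This paper asks what the Buckley-James equations themselves say, when no consistent starting value is supplied. How many solutions do they have, and how are these related to the integral?

In the population, with continuous errors, the integral is the only bounded solution. In a grouped sample there is exactly one solution, provided ties may be split and each group has an uncensored observation. We compute it by back substitution, and we bound its error by a maximum principle that requires no density or shape restriction on the errors. It follows that the ordinary Buckley-James estimator, with indicators of shrinking cells as regressors, is uniformly consistent up to location under mild conditions. This settles the question of Lewbel and Linton. For smooth error distributions we also obtain the optimal uniform rate and the limiting distribution.

Existing theory for these equations mostly concerns linear models. It includes James and Smith (1984), Ritov (1990), Lai and Ying (1991), and Kong and Yu (2007). In those models the iteration may have several fixed points or none (Wang, Zhao and Fu 2016). Yu and Wong (2002) give an algorithm that lists all the estimates, and find six in one data set. Jin, Lin and Ying (2006) avoid the difficulty by starting at a consistent estimator.

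Nonparametric methods that exploit a common error distribution include the synthetic data estimator of Heuchenne and Van Keilegom (2010), for random censoring, and the locally efficient estimator of Linton, Mammen, Nielsen and Van Keilegom (2011). Both begin with a consistent preliminary fit. For fixed censoring, Chen, Dahl and Khan (2005) use conditional quantiles, and Mammen, Rothe and Schienle (2012) analyze the integral estimator as a generated regressor problem. We know of no earlier result that controls every solution of nonparametric Buckley-James equations.

Our argument combines Efron's (1967) self-consistency identity with artificial censoring of the kind used by Honoré and Powell (1994). At a solution, the Kaplan-Meier product can be eliminated. What remains compares each group with the groups above it, after those have been censored to its level.

## 2 The Buckley-James Equation and its Population Solution

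Let $\delta=I(Y>0)$, and define
$$F(u)=\Pr(e<u),\qquad \mathfrak F(u)=\int_{-\infty}^uF(z)\,dz,\qquad H_a=\mathfrak F+aF\quad(a\ge0).$$
Then $r(x)=E(Y|X=x)=\mathfrak F[m(x)]$ and $s(x)=E(\delta|X=x)=F[m(x)]$.

**Assumption A1.** *$Y=\max[0,m(X)-e]$, where $e$ is independent of $X$ and $E\max(0,-e)<\infty$. The function $m$ takes values in $[\underline m,\overline m]$, and $\overline m$ is the essential supremum of $m(X)$. There are constants $L<\infty$ and $\sigma\in(0,1]$ with $\overline m-\underline m\le L$ and $F(\underline m-\sigma)\ge\sigma$.*

Since $F$ is left continuous, such a $\sigma$ exists whenever $F(\underline m)>0$. On $[\underline m-\sigma,\infty)$, every $H_a$ increases at rate at least $\sigma$.

Let $c=\mathfrak F(\overline m)-\overline m=-E\min(e,\overline m)$. With $\lambda_r=\mathfrak F(\overline m)$ and $q=F\circ\mathfrak F^{-1}$, the integral of Lewbel and Linton is
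$$\lambda_r-\int_{r(x)}^{\lambda_r}\frac{dz}{q(z)}=m(x)+c .$$
The constant vanishes if $Ee=0$ and $e\le\overline m$. For $u\le\overline m$ we have
$$\mathfrak F(u)-u-c=\int_u^{\overline m}[1-F(z)]\,dz. \tag{1}$$
When $F(u)<1$, let $\mu(u)$ be this integral divided by $1-F(u)$. When $F$ also has a density $f$, let
$$D(u)=F(u)+f(u)\mu(u).$$

For a bounded trial function $g$, the residual $Z=g(X)-Y$ is right censored at $g(X)$. Form the Kaplan-Meier distribution of $(Z,\delta)$, placing any unassigned mass at the upper end point of $Z$. Let $V_g(t)$ be its mean conditional on exceeding $t$, with $V_g(t)=t$ if it has no mass above $t$. Efron's identity states that, for every $t$,
$$E\big[\{\delta Z+(1-\delta)V_g(Z)-V_g(t)\}\,I(Z>t)\big]=0. \tag{2}$$
A Buckley-James step replaces each zero by $g(X)-V_g[g(X)]$ and takes the conditional mean. This gives
$$Tg(x)=r(x)-[1-s(x)]\{V_g[g(x)]-g(x)\}.$$

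**Theorem 1** *Let Assumption A1 hold and let $F$ be continuous. A bounded measurable $g$ satisfies $Tg=g$ almost surely if and only if $g=m+c$ almost surely.*

PROOF. If $g=m+c$, then $Z=\min[e,m(X)]+c$, and the Kaplan-Meier distribution is that of $\min(e,\overline m)+c$. Hence $Tg=g$ by (1).

Conversely, let $Tg=g$. Write $\Delta=g-m$ and $a(x)=V_g[g(x)]-g(x)$. On the event $g(X)>t$,
$$E[(Z-t)_+|X]=g-t-r+\mathfrak F(t-\Delta),\qquad E[(1-\delta)a(X)|X]=r-g,$$
and $\Pr(Z>t|X)=1-F(t-\Delta)$. Substitute these in (2) at $t=g(x)$. The equation $Tg(x)=g(x)$ says that $g(x)+a(x)=H_{a(x)}[m(x)]$, so for almost every $x$,
$$E\Big[\big\{H_{a(x)}[m(x)+\Delta(x)-\Delta(X)]-H_{a(x)}[m(x)]\big\}\,I\{g(X)>g(x)\}\Big]=0. \tag{3}$$

Let $\tau$ be the essential supremum of $g$. Since $0\le a\le\tau-g$, we have $g\le r\le\tau$, and so $\tau=\mathfrak F(\overline m)$. Therefore $\sigma(\overline m-m)\le\tau-r\le\tau-g$, which implies $|\Delta-c|\le(\tau-g)/\sigma$.

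Suppose the essential supremum of $\Delta$ is $c+3\eta$ with $\eta>0$. The event $A=\{g(X)>\tau-\sigma\eta\}$ has positive probability, and $\Delta\le c+\eta$ on it. Choose points $x_n$ outside the exceptional null sets with $c+2\eta<\Delta(x_n)\to c+3\eta$. At $x=x_n$, the integrand in (3) is at least $\sigma\eta$ on $A$. Elsewhere it is at least $-o(1)$, uniformly, because $F$ is uniformly continuous and $a$ is bounded. This contradicts (3), so $\Delta\le c$. The same argument with signs reversed, and $\sigma\min(\eta,\sigma)$ in place of $\sigma\eta$, gives $\Delta\ge c$. ■

### 2.1 The Usual Iteration

Uniqueness does not imply that repeated application of $T$ finds the solution.

**Theorem 2** *Let Assumption A1 hold. Let $X$ take $J$ values, at which $m$ equals $m_1>\dots>m_J$, and let $F$ have a continuous density with $F(m_1)<1$. The Jacobian of $T$ at $m+c$ has eigenvalues $0$ and $1-D(m_j)$, $j=2,\dots,J$. The solution is therefore locally attracting if all these $D(m_j)$ are less than 2, and unstable if one exceeds 2.*

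PROOF. Let $\pi_j$ be the probabilities of the design points, and let $a_j=V_g(g_j)-g_j$. Near $m+c$ we have $g_1>\dots>g_J$. Then $a_1=0$, and (2) gives
$$a_j\sum_{k<j}\pi_k[1-F(m_k-g_k+g_j)]=\sum_{k<j}\pi_k\Big\{[1-F(m_k)]a_k+\int_0^{g_k-g_j}[1-F(m_k-y)]\,dy\Big\}.$$
So $T$ is continuously differentiable, with a triangular Jacobian. If $g_k=m_k+c$ for all $k<j$, then $a_j=\mu(g_j-c)$. The $j$th diagonal entry is thus $-[1-F(m_j)]\mu'(m_j)=1-D(m_j)$. ■

An increasing hazard rate implies $D\le1$. On the other hand, if $e$ is an equal mixture of $\mathcal N(0,1)$ and $\mathcal N(0,400)$, then $D(0)\to\frac12+441/(80\pi)\approx2.25$ as $\overline m\to\infty$. Iteration can then move away from an arbitrarily accurate start. We therefore solve the equations directly.

## 3 Estimation

### 3.1 The Sample Equations

Suppose there are $J$ groups, with positive weights $\pi_j$ summing to one. Group $j$ supplies a number $\hat r_j$ and a probability distribution $\hat P_j$ on $[0,\infty)$. Write $\hat G_j(y)=\hat P_j(y,\infty)$ and $\hat s_j=\hat G_j(0)$. In the leading case, $\pi_j$, $\hat r_j$ and $\hat P_j$ are the sample share, mean and empirical distribution of $Y$ in the group. We do not require $\hat r_j$ to be the mean of $\hat P_j$.

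Computing $V_g$ from the pooled groups gives the sample step
$$(\hat Tg)_j=\hat r_j-(1-\hat s_j)[V_g(g_j)-g_j].$$
In the leading case this is exactly the step of Buckley and James for a regression on group indicators. It jumps when a censored residual crosses an uncensored one. As usual for these equations, a solution must be allowed to lie at a jump, and we do this by splitting ties.

For a finite measure $M$ whose support is bounded above, let $\Gamma(M)$ be the set of pairs $(t,v)$ such that
$$v=t+\frac{\int(z-t)_+\,dM(z)}{M(t,\infty)+\theta M\{t\}}\quad\text{for some }\theta\in[0,1],$$
with $v=t$ if $M(t,\infty)=0$. This is the graph of the nondecreasing mean of $M$ above $t$, with its jumps filled in. It is a connected curve, and any two of its points are ordered coordinatewise.

Given a fitted value $g_j$ and an imputed residual $v_j$, the completed residual in group $j$ is $g_j-Y$ if $Y>0$, and $v_j$ if $Y=0$. Let $M_j$ be $\pi_j$ times its distribution under $\hat P_j$. We call $g$ a *solution* if there are numbers $v_j$, and a labeling of the groups with $g_1\ge\dots\ge g_J$ and $v_1\ge\dots\ge v_J$, such that
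$$\hat s_jg_j+(1-\hat s_j)v_j=\hat r_j,\qquad (g_j,v_j)\in\Gamma(M_1+\dots+M_{j-1}),\qquad j=1,\dots,J. \tag{4}$$

Every fixed point of $\hat T$ is a solution, with $v_j=V_g(g_j)$ and $\theta=0$. Indeed, by (2), $v_j$ is the average completed residual of the observations with $Z>g_j$. Because $Y\ge0$, these all belong to groups with $g_k>g_j$. A group with $g_k=g_j$ adds mass above $g_j$ only at $v_j$, which leaves the average unchanged. Conversely, by induction on $j$, a solution at which no uncensored residual ties with a fitted value is a fixed point.

### 3.2 Existence, Uniqueness and Computation

**Theorem 3** *If every $\hat s_j$ is positive, there is exactly one solution $g$. It can be computed by solving $J$ monotone scalar equations in succession.*

PROOF. For a set $K$ of groups already fitted, let $M_K=\sum_{k\in K}M_k$ and
$$\Phi_K(t,v)=\min_{l\notin K}\,[\hat s_lt+(1-\hat s_l)v-\hat r_l].$$
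Start with $K$ empty and $t=v=\max_l\hat r_l$. Suppose the current point lies on $\Gamma(M_K)$ and has $\Phi_K\ge0$. As we descend this curve, $\Phi_K$ is continuous and nonincreasing, and it tends to $-\infty$. Stop at its first zero, assign that point to a group $j$ attaining the minimum, and add $j$ to $K$. The only mass of $M_j$ in $[g_j,\infty)$ is at $v_j$. Hence the point lies on the new curve, and the new $\Phi_K$ is nonnegative there. After $J$ steps, (4) holds.

For uniqueness, take any solution. A group with $\hat s_j=1$ has $g_j=\hat r_j$, and its measure is determined and has no mass in $[g_j,\infty)$. Divide the other groups into successive blocks having a common value of $(g_j,v_j)$. Let $K$ consist of the uncensored groups and the blocks already determined, and let $(t,v)$ be the value of the next block.

By (4) for the first member of that block, $(t,v)\in\Gamma(M_K)$, since uncensored groups later in the order put no mass in $[t,\infty)$. Each $l\notin K$ has $g_l\le t$, $v_l\le v$ and $0<\hat s_l<1$. Thus $\hat s_lt+(1-\hat s_l)v\ge\hat r_l$, with equality exactly for members of the block. So $\Phi_K(t,v)=0$. Since $\Phi_K$ is now strictly increasing along $\Gamma(M_K)$, both the point and the block are determined. Induction completes the proof. ■

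As in Dijkstra's (1959) shortest path algorithm, the order is discovered during the computation, and no fitted value is ever revised.

### 3.3 A Finite Sample Bound

Label the groups as in (4). Let $a_j=v_j-g_j$, $y_{kj}=g_k-g_j$ and $W_j=\pi_1+\dots+\pi_j$. Write $\operatorname{av}_{k<j}z_k=W_{j-1}^{-1}\sum_{k<j}\pi_kz_k$. Let $\hat G_k^*(y)$ denote a number between $\hat G_k(y)$ and $\hat G_k(y-)$, with $\hat G_k^*(0)=\hat s_k$.

**Lemma 1** *The solution satisfies $g_1=\hat r_1=\max_j\hat r_j$ and $0\le a_j\le g_1-g_j\le(\hat r_1-\hat r_j)/\hat s_j$. For $j\ge2$,*
$$\operatorname*{av}_{k<j}\Big[\hat r_k-\int_0^{y_{kj}}\hat G_k(y)\,dy+a_j\hat G_k^*(y_{kj})\Big]=\hat r_j+a_j\hat s_j. \tag{5}$$

PROOF. The first statements follow from (4), since $g_j\le v_j\le v_1=g_1$. Let $t=g_j$. For $k<j$,
$$\pi_k^{-1}\!\int(z-t)_+dM_k=(1-\hat s_k)a_k+\int_0^{y_{kj}}(1-\hat G_k)=\hat r_k-\int_0^{y_{kj}}\hat G_k-t,$$
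because $(1-\hat s_k)a_k=\hat r_k-g_k$. By (4), the average of these quantities is $a_j\operatorname{av}_{k<j}[1-\hat G_k^*(y_{kj})]$. This is immediate if $a_j=0$, and otherwise holds because every $v_k$ with $k<j$ exceeds $t$. Finally, $t+a_j=\hat r_j+a_j\hat s_j$. ■

Equation (5) matches the mean of $Y+a_j\delta$ in group $j$ with the same mean in the higher groups, after their outcomes are replaced by $\max(0,Y-y_{kj})$.

We will also use the inverse of the Helmert transformation. If $z_j-\operatorname{av}_{k<j}z_k=\xi_j$ for all $j\ge2$, then by induction
$$z_j=z_1+\xi_j+\sum_{k=2}^{j-1}\frac{\pi_k}{W_k}\xi_k,\qquad\text{where}\quad\sum_{k=1}^J\frac{\pi_k}{W_k}\le\Lambda\equiv1+\log\frac1{\min_k\pi_k}. \tag{6}$$

**Theorem 4** *Let Assumption A1 hold. Suppose that for some $m_j\in[\underline m,\overline m]$, $\epsilon>0$ and $\omega\ge0$, and for all $j$ and $y\ge0$,*
$$|\hat r_j-\mathfrak F(m_j)|\le\epsilon,\qquad F(m_j-y-\omega)-\epsilon\le\hat G_j(y)\le F(m_j-y+\omega)+\epsilon .$$
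*Let $m^*=\max_jm_j$ and $c^*=\mathfrak F(m^*)-m^*$. There is a constant $C$, depending only on $\sigma$ and $L$, such that the following hold whenever $(\epsilon+\sqrt\omega)\Lambda\le1/C$.*

*(a) The solution exists, and $\max_j|g_j-m_j-c^*|\le C(\epsilon+\sqrt\omega)\Lambda$.*

*(b) If $\omega=0$ and $F$ is Lipschitz with constant $L$, then*
$$\max_j|g_j-m_j-c^*|\le C\epsilon\Big[1+\int_0^1\frac{Q(\alpha)}\alpha\,d\alpha\Big],$$
*where $Q$ is the quantile function of $m^*-m_j$ under the weights $\pi_j$.*

PROOF. All constants depend only on $\sigma$ and $L$. We have $\hat s_j\ge\sigma/2$, so the solution exists, and $a_j$ and $y_{kj}$ are bounded by Lemma 1. Let $\Delta_j=g_j-m_j$. Since $\hat r_1$ is maximal, $m^*-m_1\le2\epsilon/\sigma$, and hence $|\Delta_1-c^*|\le C\epsilon$.

(a) Fix $j\ge2$ and put $u_k=\Delta_j-\Delta_k$, so that $m_k-y_{kj}=m_j+u_k$. Shifting $F$ by $\omega$ changes its integral over any interval by at most $\omega$. So (5) gives
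$$\Big|\operatorname*{av}_{k<j}\big[\mathfrak F(m_j+u_k)-\mathfrak F(m_j)+a_j\{\hat G_k^*(y_{kj})-\hat s_j\}\big]\Big|\le C(\epsilon+\omega). \tag{7}$$
Let $B=C_1(\epsilon+\sqrt\omega)$ and $b_j=B\sum_{l<j}\pi_l/W_l$. By (6), $b_j-\operatorname{av}_{k<j}b_k=B$, and we may assume $b_J\le\sigma$. The indices $k<j$ with $b_j-b_k<2\omega$ form a final segment of $\{1,\dots,j-1\}$. Since $b_j-b_k\ge B\sum_{l=k}^{j-1}\pi_l/W_{j-1}$, their weight in the average is at most $2\omega/B$.

Suppose $j$ is the first index with $|\Delta_j-\Delta_1|>b_j$, and suppose the difference is positive. Then $u_k>b_j-b_k\ge0$ for all $k<j$, so the terms in $\mathfrak F$ in (7) average at least $\sigma B$. Also,
$$\hat G_k^*(y_{kj})-\hat s_j\ge F(m_j+u_k-\omega)-F(m_j+\omega)-2\epsilon .$$
The left side is therefore at least $-2\epsilon$ outside the final segment, and it is at least $-1$ inside. Hence $\sigma B\le C(\epsilon+\omega+\omega/B)$, which is false for large $C_1$.

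If the difference is negative, then $u_k<-(b_j-b_k)$ with $0\le b_j-b_k\le\sigma$, and the same argument applies with signs reversed. The strict inequality $u_k<-2\omega$ outside the final segment takes care of the left limit in $\hat G_k^*$. Thus $|\Delta_j-\Delta_1|\le b_j\le B\Lambda$ for all $j$.

(b) Define $\tilde m_j$ by $\mathfrak F(\tilde m_j)=\hat r_j$, and let $\tilde\Delta_j=g_j-\tilde m_j$. Then $|\tilde m_j-m_j|\le\epsilon/\sigma\le\sigma/2$ and $|\hat G_j(y)-F(\tilde m_j-y)|\le C\epsilon$. The means now match exactly, and both $a_j$ and $y_{kj}$ are at most $g_1-g_j$. So (5) gives
$$\Big|\operatorname*{av}_{k<j}\big[H_{a_j}(\tilde m_j+\tilde\Delta_j-\tilde\Delta_k)-H_{a_j}(\tilde m_j)\big]\Big|\le\sigma\xi_j,\qquad \xi_j\equiv C_2\epsilon(g_1-g_j).$$
Define $b_j$ by $b_1=0$ and $b_j-\operatorname{av}_{k<j}b_k=\xi_j$. The $\xi_j$ are nonnegative and nondecreasing, so by (6) the $b_j$ are too, and $b_J\le C\epsilon\Lambda<\sigma/2$. At a first index with $|\tilde\Delta_j-\tilde\Delta_1|>b_j$, the left side above would exceed $\sigma\operatorname{av}_{k<j}(b_j-b_k)=\sigma\xi_j$. Hence there is no such index.

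It remains to bound $b_J$. Lemma 1 gives $g_1-g_k\le C(m^*-m_k+\epsilon)$ for every $k$. Comparing quantile functions,
$$g_1-g_j\le C[Q(\alpha)+\epsilon]\qquad\text{for }W_{j-1}<\alpha\le1. \tag{8}$$
Since $\pi_j/W_j\le\int_{W_{j-1}}^{W_j}d\alpha/\alpha$, equations (6) and (8) yield $b_J\le C\epsilon[1+\int_0^1Q(\alpha)\,d\alpha/\alpha+\epsilon\Lambda]$. ■

When $X$ has finite support and $EY^2<\infty$, part (a) gives root $n$ consistency for $m+c$, whether or not $F$ has atoms.

### 3.4 The Regression Function

Now let $X$ take values in $[0,1]^d$. Divide this set into $J$ cubes of side $\ell$, with centers $x_j$, and let $j(x)$ index the cube containing $x$. Given smoothing weights $w_{ij}$, define
$$\hat r_j=\sum_{i=1}^nw_{ij}Y_i,\qquad \tilde G_j(y)=\sum_{i=1}^nw_{ij}I(Y_i>y).$$
Let $\hat G_j(y)$ be $\inf_{0\le z\le y}\tilde G_j(z)$, truncated to $[0,1]$. For nonnegative weights summing to one, $\hat G_j=\tilde G_j$. Our estimator is $\hat m(x)=g_{j(x)}$, where $g$ is the solution in Theorem 3.

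By *cell means* we mean the case where cube $j$ contains $n_j$ observations, each receives weight $1/n_j$, and $\pi_j=n_j/n$. Then $\hat m$ is the ordinary Buckley-James estimator. For smoother $m$ we use local polynomial weights at $x_j$, with $\pi_j=1/J$.

## 4 Asymptotic Properties

### 4.1 Assumptions

A function is Hölder of order $\beta$ if it has bounded derivatives up to the largest integer $k<\beta$, and those of order $k$ are Hölder continuous with exponent $\beta-k$. Let $h$ be a bandwidth, $N=nh^d$, and $\rho_n=(\log n/N)^{1/2}$.

**Assumption A2.**

(a) The data are i.i.d., and $X$ has a density bounded away from zero and infinity on $[0,1]^d$.

(b) The function $m$ is Hölder of order $\beta>0$, and $E\max(0,-e)^\nu<\infty$ for some $\nu>2$.

(c) $h=O(n^{-\gamma})$ for some $\gamma>0$, $n^{2/\nu}\log n=O(N)$, and $\ell\asymp h^{\max(1,\beta)}$.

**Assumption A3.** The weights depend only on the regressors. For some constant $C$, with probability tending to one, the following hold for all $i$ and $j$.

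(a) $\sum_iw_{ij}p(X_i)=p(x_j)$ for every polynomial $p$ of degree less than $\beta$.

(b) $w_{ij}=0$ if $\|X_i-x_j\|_\infty>h$. Also $|w_{ij}|\le C/N$, $\sum_i|w_{ij}|\le C$, and $1/C\le J\pi_j\le C$.

Given A2, these are standard properties of local polynomial weights, and of cell means with $\ell=h$ when $\beta\le1$.

### 4.2 Uniform Convergence

**Theorem 5** *Let Assumptions A1-A3 hold. Then $\hat m$ exists and is unique with probability tending to one.*

*(a) For cell means with $\beta\le1$, and with no further condition on $F$,*
$$\sup_x|\hat m(x)-m(x)-c|=O_p[(\rho_n+h^{\beta/2})\log n]=o_p(1).$$

*(b) If $F$ is Hölder of order $\max(1,\beta)$, then*
$$\sup_x|\hat m(x)-m(x)-c|=O_p(\rho_n+h^\beta).$$

If $\nu>2+d/\beta$, we may take $h\asymp(\log n/n)^{1/(2\beta+d)}$ in (b). The rate is then $(\log n/n)^{\beta/(2\beta+d)}$, which is optimal even without censoring (Stone 1982).

### 4.3 Distribution of the Estimator

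Write $m_j=m(x_j)$, and define
$$\zeta_j=\frac1{D(m_j)}\sum_{i=1}^nw_{ij}\big\{Y_i-r(x_j)+\mu(m_j)[\delta_i-s(x_j)]\big\},\qquad \mathcal V(x,a)=\frac{\operatorname{var}(Y+a\delta\,|X=x)}{\{s(x)+af[m(x)]\}^2}.$$

**Theorem 6** *Let the conditions of Theorem 5(b) hold with $\gamma>1/(2\beta+d)$, and let $F$ have an everywhere positive, Hölder continuous density. Then there are $\kappa>0$ and random variables $c_n=c+O_p(\rho_n)$, not depending on $x$, such that*
$$\sup_x|\hat m(x)-m(x)-c_n-\zeta_{j(x)}|=O_p(N^{-1/2}n^{-\kappa}).$$
*For each $x$,*
$$\Big(\sum_iw_{i,j(x)}^2\Big)^{-1/2}[\hat m(x)-m(x)-c_n]\Longrightarrow\mathcal N\big(0,\ \mathcal V(x,\mu[m(x)])\big),$$
*and the limits at distinct points are independent.*

The term $c_n$ cancels from differences $\hat m(x)-\hat m(x')$. It is the counterpart of the first term in expansion (18) of Lewbel and Linton, which their support condition removes.

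### 4.4 Comparison With the Integral Estimator

The integral estimator smooths a second time, on the generated regressor $\hat r(X)$, and it needs the values of $r(X)$ to fill an interval. The present estimator uses one bandwidth. Theorem 4 allows gaps in these values, and Theorems 5 and 6 allow $m$ to have flat regions.

Apart from a common location term, the leading error of the integral estimator is $[\hat r(x)-r(x)]/s(x)$. Its variance factor is therefore $\mathcal V(x,0)$.

**Corollary 1** *For normal errors, $\mathcal V(x,\mu[m(x)])<\mathcal V(x,0)$ whenever $m(x)<\overline m$. As $\overline m\to\infty$ with $m(x)$ fixed, the left side tends to the inverse Fisher information of the Tobit model with known error distribution.*

PROOF. We may take $e\sim\mathcal N(0,1)$. Let $u=m(x)$ and $\mu_\infty=E(e-u|e>u)$. The score for $u$ is $Y+\mu_\infty\delta-u-\mu_\infty$. The variable $(Y+a\delta)/[F(u)+af(u)]$ has covariance one with the score. By the Cauchy-Schwarz inequality, its variance $\mathcal V(x,a)$ is smallest at $a=\mu_\infty$, where it equals the inverse information. This variance is a strictly convex quadratic in $af(u)/[F(u)+af(u)]$, so it is strictly decreasing for $a\in[0,\mu_\infty]$. Finally, $0<\mu(u)\uparrow\mu_\infty$ as $\overline m\to\infty$. ■

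With standard normal errors and fifty percent censoring, the factor is $1.363$ for the integral estimator and tends to $1.222$ for $\hat m$.

## 5 Extensions and Conclusions

With fixed censoring and an unrestricted regression function, the Buckley-James equations need neither a pilot estimator nor a rule for choosing among roots. A censored observation receives its imputation only from groups with higher fitted values. This makes the equations triangular, and it makes each group's error a monotone average of the errors above it, up to sampling noise.

### 5.1 Approximate Solutions

Any vector $g$ is an exact fixed point once $\hat r_j$ is replaced by $\hat r_j+g_j-(\hat Tg)_j$. Theorem 4 therefore applies to every $g$, with $\epsilon$ increased by $\max_j|(\hat Tg)_j-g_j|$. Under the conditions of Theorem 5, an iteration that stops with a step of size $o_p(1/\log n)$ is thus uniformly consistent for $m+c$, wherever it was started.

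### 5.2 Limitations

We do not claim that the rate in Theorem 5(a) is sharp, or that the variance comparison extends to all error distributions. Our local polynomial estimator imputes the zeros in a window at the fitted value of its center. Section 7.2 of Lewbel and Linton imputes each zero at its own fitted value before smoothing. The two schemes coincide for cell means, but the second is not triangular for overlapping windows, and our results do not cover that case.

## A Appendix

We condition on regressors for which Assumption A3 holds, and write $E_X$ for the conditional expectation. Note that $J$ grows at most polynomially in $n$, that $\Lambda=O(\log n)$, and that $\rho_n=O(n^{-1/\nu})$. Let $R_k(y)=\tilde G_k(y)-F(m_k-y)$.

### A.1 Main Results

LEMMA 2. *Let Assumptions A1-A3 hold.*

*(a) Let $N\le N'\le n$. Consider polynomially many sums $\sum_i\psi_i(Y_i)$, where the functions $\psi_i$ are determined by the regressors. Suppose that in each sum $|\psi_i(y)|\le\lambda_i(1+y)$, with $\sum_i\lambda_i\le C$ and $\max_i\lambda_i\le C/N'$. Then the sums differ from their conditional means by $O_p[(\log n/N')^{1/2}]$, uniformly.*

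*(b) Uniformly in $k$ and $y\ge0$, both $\hat r_k-E_X\hat r_k$ and $\tilde G_k(y)-E_X\tilde G_k(y)$ are $O_p(\rho_n)$.*

PROOF OF THEOREM 5. Both $m(x)-m_{j(x)}$ and $c-c^*$ are $O(h^\beta)$. In case (a), $E_X\hat r_k-\mathfrak F(m_k)=O(h^\beta)$. Also, $E_X\hat G_k(y)$ lies between $F(m_k-y-\omega)$ and $F(m_k-y+\omega)$, with $\omega=Ch^\beta$. Lemma 2 and Theorem 4(a) give the result.

In case (b), the functions $\mathfrak F[m(\cdot)]$ and $F[m(\cdot)-y]$ are Hölder of order $\beta$, uniformly in $y$. By A3 and Taylor's theorem,
$$E_X\hat r_k-\mathfrak F(m_k)=O(h^\beta),\qquad E_XR_k(y)=O(h^\beta). \tag{9}$$
Passing from $\tilde G_k$ to $\hat G_k$ does not increase the uniform distance to a nonincreasing function with values in $[0,1]$. So Theorem 4(b) applies with $\epsilon=O_p(\rho_n+h^\beta)$. The centers within distance $t\le1$ of a maximizing center have total weight at least $t^d/C$. Hence
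$$Q(\alpha)\le C\alpha^{\min(1,\beta)/d}, \tag{10}$$
and the integral in Theorem 4(b) is bounded. ■

For Theorem 6, call an array *negligible* if it is $O_p(\rho_nn^{-\kappa})$ for some $\kappa>0$, uniformly in its indices. Write $\doteq$ for equality up to a negligible array. The quantities $h^\beta$, $(\log n/n)^{1/2}$, and $\rho_n^{1+\eta}$ for $\eta>0$ are negligible. For $\underline m\le u\le m_k$, define
$$\zeta_k(u)=\frac1{D(u)}\Big[\hat r_k-\mathfrak F(m_k)-\int_0^{m_k-u}R_k(y)\,dy+\mu(u)R_k(m_k-u)\Big].$$
Then $\zeta_k(m_k)=\zeta_k$. Set $\zeta_k(u)=\zeta_k$ for $m_k<u\le\overline m$.

LEMMA 3. *Let the conditions of Theorem 6 hold, and restrict $y$ and $y'$ to $[0,L+1]$.*

*(a) For any fixed $\kappa>0$, $R_k(y)\doteq R_k(y')$ when $|y-y'|\le n^{-\kappa}$, and $\zeta_k(u)\doteq\zeta_k(u')$ when $|u-u'|\le n^{-\kappa}$.*

*(b) $\hat G_k^*(y)\doteq\tilde G_k(y)$.*

PROOF OF THEOREM 6. Label the groups as in (4). By Theorem 5, $\Delta_j=g_j-m_j=c+O_p(\rho_n)$ uniformly. It follows that $y_{kj}=(m_k-m_j)_++O_p(\rho_n)$ for $k<j$. By (1), it also follows that
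$$a_j=\frac{\hat r_j-g_j}{1-\hat s_j}=\mu(m_j)+O_p(\rho_n).$$
Lemma 3 now turns (5) into
$$\operatorname*{av}_{k<j}\big[H_{a_j}(m_j+\Delta_j-\Delta_k)+D(m_j)\zeta_k(m_j)\big]\doteq H_{a_j}(m_j)+D(m_j)\zeta_j .$$
Since $f$ is Hölder continuous, $H_{a_j}(m_j+\Delta_j-\Delta_k)-H_{a_j}(m_j)\doteq D(m_j)(\Delta_j-\Delta_k)$. Put $z_j=\Delta_j-\zeta_j$ and $\chi_{kj}=\zeta_k-\zeta_k(m_j)$. Dividing by $D(m_j)\ge\sigma$ gives
$$z_j-\operatorname*{av}_{k<j}z_k\doteq\operatorname*{av}_{k<j}\chi_{kj}. \tag{11}$$

The order of the groups depends on the outcomes, so we first remove it from the right side. If $k\ge j$, then $m_k\le m_j+O_p(\rho_n)$, and $\chi_{kj}$ is negligible by Lemma 3. Therefore
$$W_{j-1}\operatorname*{av}_{k<j}\chi_{kj}\doteq\sum_{k=1}^J\pi_k\chi_{kj}. \tag{12}$$
The sum on the right does not depend on the order. In the original labels it equals $\sum_i\sum_k\pi_kw_{ik}\varphi_{kj}(Y_i)$, for nonrandom functions with $|\varphi_{kj}(y)|\le C(1+y)$. By A3, $\sum_k\pi_k|w_{ik}|\le Ch^d/N=C/n$. Lemma 2(a) with $N'=n$, together with (9), shows that the sum is negligible. Choose $\kappa>0$ so that the left side of (12) is $O_p(\rho_nn^{-2\kappa})$.

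If $W_{j-1}\ge n^{-\kappa}$, the right side of (11) is then negligible. If $W_{j-1}<n^{-\kappa}$, then (8) and (10) show that, for every $k<j$,
$$|m_k-m_j|\le g_1-g_j+O_p(\rho_n)=O_p\big(n^{-\kappa\min(1,\beta)/d}+\rho_n\big).$$
So each $\chi_{kj}$ is negligible by Lemma 3. The right side of (11) is thus negligible uniformly in $j$.

By (6) and $\Lambda=O(\log n)$, we have $z_j\doteq z_1$. This proves the expansion, with $c_n=z_1$.

For fixed $x$, the weights sum to one and only $O_p(N)$ of them are nonzero. Hence $(\sum_iw_{i,j(x)}^2)^{-1}=O_p(N)$. The conditional mean of $\zeta_{j(x)}$ is $O(h^\beta)=o(N^{-1/2})$. Its conditional variance is $[\mathcal V(x,\mu[m(x)])+o(1)]\sum_iw_{i,j(x)}^2$. Lyapunov's theorem applies because $\nu>2$ and $|w_{ij}|\le C/N$. Distinct points eventually use disjoint observations, which gives independence. ■

### A.2 Proofs of Lemmas

PROOF OF LEMMA 2. (a) We have $Y_i\le(\overline m-e_i)_+$, so $\max_iY_i\le n^{1/\nu}$ with probability tending to one. Deleting the terms with $Y_i>n^{1/\nu}$ changes each conditional mean by $O(n^{-1+1/\nu})=O(n^{-1/2})$. The remaining terms are bounded by $Cn^{1/\nu}/N'$, and their variances sum to at most $C/N'$. Bernstein's inequality and a union bound give a deviation of order $(\log n/N')^{1/2}+n^{1/\nu}\log n/N'$. By A2(c), the second term is at most of the order of the first.

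(b) For $\hat r_k$, apply (a). For $\tilde G_k$, treat the positive and negative weights separately. Each part is monotone in $y$, and its conditional mean has bounded variation. Choose $O(n)$ points, including zero, such that this mean varies by at most $1/n$ on each open interval they determine. Apply (a) to $I(Y_i>y)$ and $I(Y_i\ge y)$ at these points, and use monotonicity in between. ■

PROOF OF LEMMA 3. (a) Since $f$ is bounded, $\tilde G_k(y)-\tilde G_k(y')$ has conditional variance at most $C|y-y'|/N$. Apply Bernstein's inequality to the positive and negative parts on a grid of mesh $1/n$, and use monotonicity and (9). For $|y-y'|\le n^{-\kappa}$ this gives, uniformly,
$$R_k(y)-R_k(y')=O_p(\rho_nn^{-\kappa/2}+\rho_n^2+h^\beta).$$
The claim for $\zeta_k(u)$ follows, because $R_k$ and $\hat r_k-\mathfrak F(m_k)$ are uniformly $O_p(\rho_n)$, while $\mu$ and $1/D$ are Hölder continuous on $[\underline m,\overline m]$.

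(b) On the relevant compact interval, $F$ is bounded away from zero and one. So the truncation is inactive with probability tending to one, and then
$$0\le\tilde G_k(y)-\hat G_k(y)=\sup_{0\le z\le y}\big\{R_k(y)-R_k(z)-[F(m_k-z)-F(m_k-y)]\big\}.$$
Since $f$ is bounded away from zero there, the expression in braces can be positive only when $y-z=O_p(\rho_n)$. It is then negligible by (a). The jumps of $\tilde G_k$ are also negligible by (a), which covers the left limits. ■
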